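\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{{\mathrm{trace}}}
\newcommand{\vol}{{\mathrm{vol}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ba}{{\bm{\alpha}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bQ}{\bm{Q}}

\title{\LARGE \bf On the Number of Outer Ellipsoids Needed to Approximate a Minkowski Sum of Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well an intersection of $T$ outer ellipsoids, with arbitrary centers and shapes, can approximate a Minkowski sum of $K$ ellipsoids in $\mathbb{R}^{d}$. We construct sums that any polynomial number of ellipsoids overestimates by a dilation factor of at least $d^{1/3-o(1)}$. The exponent $1/3$ is exact for sums with an irreducible symmetry group, and the exact exponent for axes-aligned summands is $1/4$. For unrestricted sums, a gap between $1/3$ and $1/2$ remains. If $K$ is prescribed and the dimension is free, the worst-case factor is of order $\sqrt{K/\log T}$ for $2\leq T\leq 2^{K}$. Under the volume criterion, the worst-case $d$-th root of the volume ratio tends to $\sqrt{\pi e/2}$ whenever $\log T=o(d)$, a guarantee already met by the single parameterized minimum volume outer ellipsoid. All these lower bounds are realized by reach sets of linear time-invariant systems.
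\end{abstract}

\section{Introduction}
Consider the discrete time control system
\begin{equation}
\bx(t+1)=\bm{F}\bx(t)+\bm{G}\bu(t),\qquad \bx\in\mathbb{R}^{d},
\label{sys}
\end{equation}
whose initial state lies in an ellipsoid $\mathcal{X}_{0}$, and whose control lies in an ellipsoid $\mathcal{U}$. Writing $\dot{+}$ for Minkowski addition, the states reachable at time $t$ form the set
\begin{equation}
\mathcal{R}(t)=\bm{F}^{t}\mathcal{X}_{0}\:\dot{+}\:\bm{G}\mathcal{U}\:\dot{+}\:\bm{F}\bm{G}\mathcal{U}\:\dot{+}\cdots\dot{+}\:\bm{F}^{t-1}\bm{G}\mathcal{U}.
\label{reach}
\end{equation}
This is a Minkowski sum of ellipsoids, and safety verification calls for an outer estimate of it that is easy to store and to test.

The classical estimate is one ellipsoid from an explicit parameterized family \cite{Schweppe,KV97,DWP}. Halder \cite{Halder} compared the forms of this family, and gave fast algorithms for its minimum volume outer ellipsoid (MVOE) when there are two summands. One ellipsoid can be very conservative, and the established remedy is to intersect several. The intersection of the entire family is exactly the Minkowski sum \cite{KV97,KV00}, and software such as the Ellipsoidal Toolbox \cite{ET} retains finitely many members. Each member is cheap to compute. Whether the method scales therefore depends on \emph{how many} members must be retained.

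To make this precise, let $\cZ\subset\mathbb{R}^{d}$ be a Minkowski sum of $K$ ellipsoids with nonempty interior, translated to have its center at the origin. Let $\cI$ range over all intersections of $T$ ellipsoids containing $\cZ$, and define
\begin{subequations}
\begin{align}
\lambda_{T}(\cZ)&:=\inf\{\lambda : \cI\subseteq\lambda\cZ \text{ for some }\cI\},\\
v_{T}(\cZ)&:=\inf_{\cI}\left(\vol(\cI)/\vol(\cZ)\right)^{1/d}.
\end{align}
\end{subequations}
The $T$ ellipsoids may have any centers and shapes, and may be found at any computational cost.

The following is known. John's theorem \cite{John} gives $\lambda_{1}\leq\sqrt{d}$, with equality for a cube, and Ball's inequality for zonoids \cite{Ball} gives $v_{1}\leq\sqrt{\pi e/2}$. The cube is no obstacle when $T\geq d$, since it is an intersection of $d$ slabs. General results on polytopal approximation \cite{Barvinok} yield no exponent below $1/2$ for polynomial $T$; see \cite{ERRS} for recent work on inner polytopes of zonotopes. On the other hand, lower bounds for polytopes do not carry over to ellipsoids, as the Euclidean ball shows. Nor does the obstruction by type constants (cf. \cite{BV}), which works for the cross-polytope, give a polynomial bound here. By \cite{Talagrand}, the norm with unit ball $\cZ$ has type $2$ constant $O(\sqrt{\log d})$. To our knowledge, earlier work leaves open whether polynomially many ellipsoids always achieve a polylogarithmic factor.

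We show that they do not. This paper makes three contributions.
\begin{enumerate}
\item \emph{Dependence on the dimension.} There are sums with $\lambda_{T}\geq d^{1/3-o(1)}$ whenever $\log T=o(\log^{2}d)$ (Theorem \ref{ThmCubeRoot}). For $d$ a power of $8$, they have an irreducible symmetry group. Every sum with such a group has $\lambda_{T}\leq 16d^{1/3}$ for some $T=O(d^{3}\log d)$ (Theorem \ref{ThmIrred}). For axes-aligned summands, the exact exponent is $1/4$, attained by the parameterized MVOE intersected with the bounding box (Theorems \ref{ThmFourthRoot} and \ref{ThmAligned}).
\item \emph{Dependence on the number of summands.} For $2\leq T\leq 2^{K}$, the worst case of $\lambda_{T}$ over all dimensions is $\sqrt{K/\log T}$ up to absolute constants (Theorems \ref{ThmKlower} and \ref{ThmKupper}). For any fixed factor $\lambda\geq2$, the worst-case number of ellipsoids needed is $2^{\Theta(\min(K,d))}$ (Corollary \ref{CorExp}).
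\item \emph{Volume.} If $\log T=o(d)$, then $\sup_{\cZ}v_{T}(\cZ)\rightarrow\sqrt{\pi e/2}$ as $d\rightarrow\infty$ (Theorem \ref{ThmVolume}). In this worst-case sense, subexponentially many ellipsoids do no better than the one parameterized MVOE.
\end{enumerate}
We do not determine the exponent of $d$ for unrestricted sums and polynomial $T$. Our results place it in $[1/3,1/2]$.

Section II reduces arbitrary outer ellipsoids to the parameterized family, and records the optimality condition for its MVOE. The lower bounds are proved in Section III, and the matching constructions are given in Section IV. Section V realizes the hard instances as reach sets (\ref{reach}). Concluding remarks are in Section VI.

\subsection*{Preliminaries}

\subsubsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\cB^{d}$ for its unit ball, and $\bm{e}_{i}$ for the standard basis vectors. The vector $\bm{1}_{S}$ is the indicator of a set $S$ of coordinates, and $\by_{S}$ is $\by$ with the entries outside $S$ set to zero. Probability and expectation are $\mathbb{P}$ and $\mathbb{E}$, and $\mathbb{F}_{2}$ is the field with two elements. For $T\geq2$ we put
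\[\tau:=\lceil\log_{2}T\rceil+1,\]
so that $2^{-\tau}<1/T$ and $\tau\leq3\log_{2}T$.

\subsubsection{Ellipsoids and their sums}
For $\bQ\succeq\bm{0}$, let $\cE(\bQ):=\bQ^{1/2}\cB^{d}$. Throughout,
\[\cZ=\cE(\bQ_{1})\:\dot{+}\cdots\dot{+}\:\cE(\bQ_{K}),\]
where the $\bQ_{k}\succeq\bm{0}$ are nonzero and $\sum_{k}\bQ_{k}\succ\bm{0}$. The support function and the gauge of $\cZ$ are
\[h(\by)=\sum_{k=1}^{K}\sqrt{\by^{\top}\bQ_{k}\by},\qquad \|\bx\|_{\cZ}=\max_{h(\by)=1}\bx^{\top}\by.\]
In particular, $\|\bx\|_{\cZ}\geq|\bx|^{2}/h(\bx)$ for $\bx\neq\bm{0}$.

Both $\lambda_{T}$ and $v_{T}$ are invariant under invertible linear maps. If $\cZ\subseteq\cZ'\subseteq c\cZ$, then their values at $\cZ$ and $\cZ'$ differ by a factor of at most $c$. Replacing each $\bQ_{k}$ by $\bQ_{k}+\eta\bm{I}$ with small $\eta>0$ thus transfers our lower bounds to nondegenerate summands, with arbitrarily small loss. Taking sections shows that $\lambda_{T}(\cZ\times\cB^{j})\geq\lambda_{T}(\cZ)$.

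\section{Ellipsoids that Contain the Minkowski Sum}
This Section collects known tools in the form we need, with short proofs.

\subsection{Reduction to the Parameterized Family}
For $\ba\in\mathbb{R}^{K}$ with positive entries summing to one, let \cite{DWP}
\begin{equation}
\bQ(\ba):=\sum_{k=1}^{K}\alpha_{k}^{-1}\bQ_{k},\qquad \|\bx\|_{\ba}^{2}:=\bx^{\top}\bQ(\ba)^{-1}\bx.
\label{family}
\end{equation}
The Cauchy--Schwarz inequality gives $h(\by)^{2}\leq\by^{\top}\bQ(\ba)\by$. Hence $\cZ\subseteq\cE(\bQ(\ba))$, that is, $\|\cdot\|_{\ba}\leq\|\cdot\|_{\cZ}$. The next lemma is a converse. Its core is the little Grothendieck inequality, also known as Nesterov's $\pi/2$ theorem \cite{Nesterov}, which was applied to sums of ellipsoids in \cite{BTN}.

\begin{lemma}\label{LemReduce}
Every ellipsoid containing $\cZ$ contains $\frac{1}{3}\cE(\bQ(\ba))$ for some $\ba$.
\end{lemma}
\begin{proof}
The origin is interior to the ellipsoid, so we can write the latter as $\{\bx:\bx^{\top}\bm{A}\bx+2\bm{b}^{\top}\bx\leq1\}$ with $\bm{A}\succ\bm{0}$. Since $\cZ=-\cZ$,
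\begin{equation}
\bm{z}^{\top}\bm{A}\bm{z}+2|\bm{b}^{\top}\bm{z}|\leq1\quad\text{for all }\bm{z}\in\cZ.
\label{symm}
\end{equation}
Let $\bm{P}:=\bm{A}+4\bm{b}\bm{b}^{\top}$. By (\ref{symm}), $\bm{z}^{\top}\bm{P}\bm{z}\leq1$ on $\cZ$, so $h(\bm{P}^{1/2}\bm{g})\leq|\bm{g}|$ for all $\bm{g}$. Also, every $\bx$ with $\bx^{\top}\bm{P}\bx\leq1/4$ lies in the given ellipsoid.

Take $\bm{X}\succeq\bm{0}$ of unit trace, let $\bm{g}$ be a centered Gaussian vector with covariance $\bm{X}$, and put $a_{k}:=\tr(\bm{X}\bm{P}^{1/2}\bQ_{k}\bm{P}^{1/2})$. The $k$-th term of $h(\bm{P}^{1/2}\bm{g})$ is distributed as $(\sum_{i}\mu_{i}\gamma_{i}^{2})^{1/2}$, where the $\gamma_{i}$ are standard normal, $\mu_{i}\geq0$, and $\sum_{i}\mu_{i}=a_{k}$. By concavity of the square root, its mean is at least $\sqrt{a_{k}}\,\mathbb{E}|\gamma_{1}|=\sqrt{2a_{k}/\pi}$. As $\mathbb{E}|\bm{g}|\leq1$, we obtain
\[\inf_{\ba}\tr\big(\bm{X}\bm{P}^{1/2}\bQ(\ba)\bm{P}^{1/2}\big)=\Big(\sum_{k}\sqrt{a_{k}}\Big)^{2}\leq\frac{\pi}{2}.\]
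The trace is convex in $\ba$ and linear in $\bm{X}$, which ranges over a compact convex set. By Sion's minimax theorem, some $\ba$ satisfies $\bm{P}^{1/2}\bQ(\ba)\bm{P}^{1/2}\preceq2\bm{I}$, equivalently $\bm{P}\preceq2\bQ(\ba)^{-1}$. Then $\|\bx\|_{\ba}\leq1/3$ implies $\bx^{\top}\bm{P}\bx\leq2/9<1/4$.
\end{proof}

All our lower bounds on $\lambda_{T}$ use the following consequence.

\begin{proposition}\label{PropRecipe}
Let $a,b>0$, and let $\bx$ be a random vector with $\|\bx\|_{\cZ}\geq a$ always. If $\mathbb{P}(\|\bx\|_{\ba}>b)<1/T$ for every fixed $\ba$, then $\lambda_{T}(\cZ)\geq a/(3b)$.
\end{proposition}
\begin{proof}
Given $T$ outer ellipsoids, apply Lemma \ref{LemReduce} to each. By the union bound, some realization of $\bx$ has $\|\bx\|_{\ba}\leq b$ for all the $T$ resulting parameters. The point $\bx/(3b)$ lies in every one of the ellipsoids, and has gauge at least $a/(3b)$.
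\end{proof}

\subsection{The Minimum Volume Member}
The function $\log\det\bQ(\ba)$ tends to infinity at the boundary of the simplex, so it has a minimizer $\ba^{*}$. We call $\cE_{*}:=\cE(\bQ(\ba^{*}))$ the \emph{parameterized MVOE}. For $K=2$, this is the ellipsoid computed in \cite{Halder}. For $K>2$, we mean the joint minimizer, and not the output of a pairwise recursion. Its optimality condition is that of the Lewis position \cite{Lewis}, and the volume bound below is due to Ball \cite{Ball}.

\begin{lemma}\label{LemMVOE}
Choose coordinates in which $\cE_{*}=\cB^{d}$. Then there are unit vectors $\bu_{j}$ and numbers $c_{j}\geq0$ such that
\begin{equation}
\sum_{j}c_{j}\bu_{j}\bu_{j}^{\top}=\bm{I},\qquad h(\by)\geq\frac{1}{\sqrt{d}}\sum_{j}c_{j}|\bu_{j}^{\top}\by|.
\label{lewis}
\end{equation}
If all $\bQ_{k}$ are diagonal, then $h(\by)\geq\sum_{i}|y_{i}|/\sqrt{d}$. In all cases,
\[\left(\vol(\cE_{*})/\vol(\cZ)\right)^{1/d}\leq\sqrt{\pi e/2}.\]
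\end{lemma}
\begin{proof}
The first order condition says that $\tr(\bQ_{k})/(\alpha_{k}^{*})^{2}$ does not depend on $k$. Taking the trace of $\bQ(\ba^{*})=\bm{I}$ shows that this common value is $d$. Write spectral decompositions $\bQ_{k}=\sum_{i}\mu_{ki}\bu_{ki}\bu_{ki}^{\top}$, and put $c_{ki}:=\mu_{ki}/\alpha_{k}^{*}$. The identity in (\ref{lewis}) restates $\bQ(\ba^{*})=\bm{I}$. The inequality follows by summing the Cauchy--Schwarz bounds
\[\sqrt{\by^{\top}\bQ_{k}\by}\geq\frac{\sum_{i}\mu_{ki}|\bu_{ki}^{\top}\by|}{\sqrt{\tr(\bQ_{k})}}=\frac{1}{\sqrt{d}}\sum_{i}c_{ki}|\bu_{ki}^{\top}\by|.\]
For diagonal $\bQ_{k}$, take $\bu_{ki}=\bm{e}_{i}$.

By (\ref{lewis}), $\cZ$ contains the zonotope with generators $c_{j}\bu_{j}/\sqrt{d}$. Its volume is
\[(2/\sqrt{d})^{d}\sum_{J}\big|\det(\bu_{j})_{j\in J}\big|\prod_{j\in J}c_{j},\]
where $J$ ranges over the $d$-element index sets. Each determinant has modulus at most one, so squaring it does not increase the sum. After squaring, the sum equals one by the Cauchy--Binet formula. Hence $\vol(\cZ)\geq(2/\sqrt{d})^{d}$, whereas $\vol(\cB^{d})\leq(2\pi e/d)^{d/2}$.
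\end{proof}

\section{Analysis}

\subsection{Polynomially Many Ellipsoids}
Our main example is a sum of two cubes, one of them aligned with the Walsh--Hadamard basis. Let $s=2^{m}$ and $d=s^{3}$, and index the coordinates of $\mathbb{R}^{d}$ by $\mathbb{F}_{2}^{3m}$. For $\xi\in\mathbb{F}_{2}^{3m}$, let $\bm{\chi}_{\xi}$ be the vector with entries $(-1)^{\xi\cdot i}$. With the summation signs denoting Minkowski sums of segments, define
\begin{equation}
\cZ_{\rm H}:=\sum_{i}[-\bm{e}_{i},\bm{e}_{i}]\;\dot{+}\;\frac{s}{d}\sum_{\xi}[-\bm{\chi}_{\xi},\bm{\chi}_{\xi}].
\label{twocubes}
\end{equation}

The hard points will be the indicators of affine subspaces with $s$ elements. These are sparse in both bases, being the extremal vectors of the discrete uncertainty principle (cf. \cite{DonohoStark}). We will see that an outer ellipsoid can be tight at such a point only if its parameter $\ba$ puts unusually large weight on the subspace. The following lemma shows that this is rare.

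\begin{lemma}\label{LemFlat}
Let $f:\mathbb{F}_{2}^{3m}\rightarrow[0,1]$ satisfy $\sum_{i}f_{i}\leq d/s$. Let $V$ be a uniformly random affine subspace of dimension $m$, and put $W:=\sum_{i\in V}f_{i}$. Then for every integer $r\geq1$,
\[\mathbb{P}(W\geq2^{r})\leq2^{1-r^{2}}.\]
\end{lemma}
\begin{proof}
Since $W\leq2^{m}$, we may assume $r\leq m$. Let $Y$ be the sum of $f_{i_{0}}\cdots f_{i_{r}}$ over the ordered, affinely independent tuples $(i_{0},\hdots,i_{r})$ in $V$. The affine group acts transitively on such tuples in $\mathbb{F}_{2}^{3m}$. Hence a given one lies in $V$ with probability
\[\frac{s}{d}\prod_{j=0}^{r-1}\frac{s-2^{j}}{d-2^{j}}\leq\left(\frac{s}{d}\right)^{r+1},\]
and so $\mathbb{E}Y\leq\left(\frac{s}{d}\sum_{i}f_{i}\right)^{r+1}\leq1$.

Now suppose $W\geq2^{r}$, and choose the points of a tuple one at a time. The affine hull of at most $r$ points has at most $2^{r-1}$ elements, each of weight at most one. At every step, the admissible points of $V$ therefore have total weight at least $2^{r-1}$. Thus $Y\geq2^{(r-1)(r+1)}$, and Markov's inequality completes the proof.
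\end{proof}

\begin{theorem}\label{ThmCubeRoot}
For $d=8^{m}$ and every $T\geq2$,
\[\lambda_{T}(\cZ_{\rm H})\geq\frac{1}{48}\,d^{1/3}\,2^{-\sqrt{\log_{2}T}}.\]
In every other dimension $d$, some Minkowski sum of ellipsoids satisfies the same bound with $96$ in place of $48$.
\end{theorem}
\begin{proof}
Let $V$ be as in Lemma \ref{LemFlat}. The number $\bm{\chi}_{\xi}^{\top}\bm{1}_{V}$ equals $\pm s$ for the $d/s$ values of $\xi$ that annihilate the direction space of $V$, and vanishes otherwise. Hence
\[h(\bm{1}_{V})=s+\frac{s}{d}\cdot\frac{d}{s}\cdot s=2s,\quad\text{and so}\quad\|\bm{1}_{V}\|_{\cZ_{\rm H}}\geq\frac{1}{2}.\]

Fix $\ba$, and let $\alpha_{i}$ denote the parameter attached to the segment $[-\bm{e}_{i},\bm{e}_{i}]$. Each of the two cubes gives a bound on $\|\cdot\|_{\ba}$. From the first, $\bQ(\ba)\succeq{\rm diag}(1/\alpha_{i})$. The second contains the point $s\bm{e}_{i}=\frac{s}{d}\sum_{\xi}(-1)^{\xi\cdot i}\bm{\chi}_{\xi}$. Therefore
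\begin{equation}
\|\bx\|_{\ba}^{2}\leq\sum_{i}\alpha_{i}x_{i}^{2},\qquad\|\bm{e}_{i}\|_{\ba}\leq\frac{1}{s}.
\label{twobounds}
\end{equation}
Put $f_{i}:=\min(1,s^{2}\alpha_{i})$, so that $\sum_{i}f_{i}\leq s^{2}=d/s$. At most $W$ points of $V$ have $f_{i}=1$, and to these we apply the second bound in (\ref{twobounds}). The remaining points have $\alpha_{i}=f_{i}/s^{2}$, and to these we apply the first. The triangle inequality gives
\[\|\bm{1}_{V}\|_{\ba}\leq(W+\sqrt{W})/s.\]
Take $r:=\lceil\sqrt{\log_{2}T}\rceil+1$, so that $r^{2}-1>\log_{2}T$. By Lemma \ref{LemFlat}, $\mathbb{P}(\|\bm{1}_{V}\|_{\ba}>2^{r+1}/s)<1/T$. Proposition \ref{PropRecipe} yields $\lambda_{T}(\cZ_{\rm H})\geq s/(12\cdot2^{r})$, which implies the first claim. For the second, use $\cZ_{\rm H}\times\cB^{d-8^{m}}$, where $8^{m}<d<8^{m+1}$.
\end{proof}

\begin{remark}\label{RemIrred}
The body $\cZ_{\rm H}$ is preserved by the sign changes ${\rm diag}(\bm{\chi}_{\xi})$, and by the coordinate permutations $i\mapsto i+j$. A matrix commuting with all the former is diagonal. If it also commutes with all the latter, it is scalar. Applying this to the orthogonal projection onto an invariant subspace shows that the symmetry group of $\cZ_{\rm H}$ acts irreducibly on $\mathbb{R}^{d}$.
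\end{remark}

\subsection{Up to Exponentially Many Ellipsoids}
There are only $2^{O(\log^{2}d)}$ affine subspaces, which limits the useful range of $T$ above. For larger $T$ we use a richer family. Given $s$ disjoint blocks of $w$ indices each, a \emph{random transversal} $S$ consists of one uniformly and independently chosen index from each block.

\begin{theorem}\label{ThmFourthRoot}
For all $d\geq1$ and $T\geq2$, there is $\rho>0$ such that $\cZ=[-1,1]^{d}\:\dot{+}\:\rho\cB^{d}$, a sum of $d+1$ axes-aligned ellipsoids, satisfies
\[\lambda_{T}(\cZ)\geq\tfrac{1}{15}\,(d/\tau)^{1/4}.\]
\end{theorem}
\begin{proof}
We may assume $\tau\leq d$. Put $w:=\lfloor\sqrt{d/\tau}\rfloor$, $s:=w\tau$ and $\rho:=\sqrt{s}$. Since $sw\leq d$, we can take a random transversal $S$ among the coordinates. Then $h(\bm{1}_{S})=2s$, and $\|\bm{1}_{S}\|_{\cZ}\geq1/2$.

For fixed $\ba$, the matrix $\bQ(\ba)$ is diagonal, with $i$-th entry at least $1/\alpha_{i}+s$. Hence $\|\bm{1}_{S}\|_{\ba}^{2}\leq W/s$, where $W:=\sum_{i\in S}f_{i}$ and $f_{i}:=\min(1,s\alpha_{i})$. Independence and the bound $2^{f_{i}}\leq1+f_{i}$ give
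\[\mathbb{E}\,2^{W}\leq\exp\Big(\frac{1}{w}\sum_{i}f_{i}\Big)\leq e^{\tau}.\]
So $\mathbb{P}(W>3\tau)\leq(e/8)^{\tau}<1/T$. Proposition \ref{PropRecipe} with $b=\sqrt{3/w}$ gives $\lambda_{T}\geq\sqrt{w/3}/6$. Finally, $w\geq\frac{1}{2}\sqrt{d/\tau}$ and $6\sqrt{6}<15$.
\end{proof}

The loss in terms of $K$ is larger if the summands may have high rank.

\begin{theorem}\label{ThmKlower}
For all $K\geq1$ and $T\geq2$, there is a sum $\cZ$ of $K$ axes-aligned ellipsoids, in dimension at most $K^{\lceil\ln(1+K)\rceil}$, such that
\[\lambda_{T}(\cZ)\geq\tfrac{1}{30}\sqrt{K/\log_{2}T}.\]
\end{theorem}
\begin{proof}
Put $s:=\tau$. We may assume $s\leq K$, as the bound is otherwise less than one. Let $w:=\lfloor K/s\rfloor$ and $r:=\min(s,\lceil\ln(1+K)\rceil)$. Index the coordinates by the $r$-element subsets $J$ of $\{1,\hdots,K\}$. Let $\bQ_{k}$ be the projection onto the coordinates $J$ that contain $k$.

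Take a random transversal $S\subseteq\{1,\hdots,K\}$. Let $\bx$ be the unit vector with equal positive entries on the subsets $J\subseteq S$, and zeros elsewhere. Each $k\in S$ lies in a fraction $r/s$ of these subsets. Hence $h(\bx)=\sqrt{rs}$, and $\|\bx\|_{\cZ}\geq1/\sqrt{rs}$.

Fix $\ba$, and put $z_{k}:=1+sw\alpha_{k}\in[1,1+K]$. The $J$-th diagonal entry of $\bQ(\ba)$ is $\sum_{k\in J}1/\alpha_{k}$. By the inequality of arithmetic and geometric means,
\[\|\bx\|_{\ba}^{2}\leq\frac{\Phi}{rsw},\qquad\Phi:=\binom{s}{r}^{-1}\sum_{J\subseteq S}\prod_{k\in J}z_{k}^{1/r}.\]
Denote the blocks by $B_{1},\hdots,B_{s}$. The same inequality gives
\[\mathbb{E}\prod_{k\in S}z_{k}=\prod_{j=1}^{s}\Big(1+s\sum_{k\in B_{j}}\alpha_{k}\Big)\leq2^{s}.\]
Therefore $\prod_{k\in S}z_{k}\leq4^{s}$, except with probability at most $2^{-s}<1/T$.

We claim that $\Phi\leq16$ on this event. This is immediate if $r=s$. Otherwise $0\leq\ln z_{k}\leq r$, so $z_{k}^{1/r}\leq1+(2/r)\ln z_{k}$. Maclaurin's inequality then gives
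\[\Phi\leq\Big(\frac{1}{s}\sum_{k\in S}z_{k}^{1/r}\Big)^{r}\leq\Big(1+\frac{2\ln4}{r}\Big)^{r}\leq16.\]
Proposition \ref{PropRecipe} yields $\lambda_{T}\geq\sqrt{w}/12$, and $w\geq K/(6\log_{2}T)$.
\end{proof}

\subsection{The Volume Criterion}
A cube is extremal for the volume bound in Lemma \ref{LemMVOE}, but is described exactly by $d$ slabs. Rounding it slightly removes this description, and barely changes the $d$-th root of its volume.

\begin{theorem}\label{ThmVolume}
Let $T=T(d)\geq1$ satisfy $\log T=o(d)$. Then
\[\lim_{d\rightarrow\infty}\;\sup_{\cZ}\,v_{T}(\cZ)=\sqrt{\pi e/2},\]
where the supremum is over all Minkowski sums of ellipsoids with nonempty interior in $\mathbb{R}^{d}$.
\end{theorem}
\begin{proof}
Lemma \ref{LemMVOE} gives the upper bound. For the lower bound, fix $\epsilon\in(0,1)$ and let $\cZ:=[-1,1]^{d}\:\dot{+}\:\epsilon\sqrt{d}\,\cB^{d}$. If $D(\bx)$ is the distance from $\bx$ to the cube, then
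\begin{equation}
\vol(\cZ)\leq\int e^{\epsilon d-D(\bx)^{2}/\epsilon}\,{\rm d}\bx=\big(e^{\epsilon}(2+\sqrt{\pi\epsilon})\big)^{d}.
\label{volZ}
\end{equation}

Consider an outer ellipsoid $\{\varphi\leq1\}$, where $\varphi(\bx)=\bx^{\top}\bm{A}\bx+2\bm{b}^{\top}\bx$. Averaging (\ref{symm}) over the vertices of the cube gives $\tr(\bm{A})\leq1$. Applying (\ref{symm}) to the ball gives $\bm{A}\preceq\bm{I}/(\epsilon^{2}d)$ and $2|\bm{b}|\leq1/(\epsilon\sqrt{d})$. On the unit sphere, the function $\bm{\theta}\mapsto\varphi((1-\epsilon)\sqrt{d}\,\bm{\theta})$ thus has mean at most $1-\epsilon$, and Lipschitz constant at most $3/\epsilon^{2}$.

An $L$-Lipschitz function on the unit sphere of $\mathbb{R}^{d}$ exceeds its mean by $\epsilon$ on a set of normalized measure at most $\exp(-(d-2)\epsilon^{2}/(2L^{2}))$ \cite{Ledoux}. So each outer ellipsoid misses a fraction at most $\exp(-(d-2)\epsilon^{6}/18)$ of the sphere of radius $(1-\epsilon)\sqrt{d}$. For large $d$, any intersection $\cI$ of $T$ of them contains at least half of this sphere. Being convex and containing the origin, $\cI$ has at least half the volume of the corresponding ball. Combining this with (\ref{volZ}) and $\sqrt{d}\,\vol(\cB^{d})^{1/d}\rightarrow\sqrt{2\pi e}$, we get
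\[\liminf_{d\rightarrow\infty}v_{T}(\cZ)\geq\frac{(1-\epsilon)\sqrt{2\pi e}}{e^{\epsilon}(2+\sqrt{\pi\epsilon})}.\]
Now let $\epsilon\rightarrow0$.
\end{proof}

\section{Algorithms}
We now construct intersections that match the lower bounds. Two of the constructions use the supporting slabs
\[\mathcal{S}(\bu):=\{\bx:|\bu^{\top}\bx|\leq h(\bu)\}.\]
A slab may be counted as one ellipsoid in $\lambda_{T}$. Indeed, for $0<\eta<1$, the ellipsoid $(1-\eta)(\bu^{\top}\bx/h(\bu))^{2}+\eta\|\bx\|_{\ba}^{2}\leq1$ contains $\cZ$, and lies in $(1-\eta)^{-1/2}\mathcal{S}(\bu)$.

\subsection{One Ellipsoid and Several Slabs}

\subsubsection{The Irreducible Case}
Here we intersect an invariant ellipsoid with randomly sampled slabs.

\begin{theorem}\label{ThmIrred}
Suppose that the group $\Gamma$ of linear maps sending $\cZ$ onto itself has no invariant subspace other than $\{\bm{0}\}$ and $\mathbb{R}^{d}$. Then $\lambda_{T}(\cZ)\leq16\,d^{1/3}$ for all $T\geq17d^{3}\ln(33d)$.
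\end{theorem}
\begin{proof}
Since $\Gamma$ is compact, we can choose coordinates in which it consists of orthogonal matrices. A symmetric matrix commuting with $\Gamma$ has invariant eigenspaces, and is therefore scalar.

For a standard Gaussian vector $\bm{g}$, we have $\sqrt{\by^{\top}\bQ_{k}\by}=\sqrt{\pi/2}\,\mathbb{E}|\by^{\top}\bQ_{k}^{1/2}\bm{g}|$. Hence
\[h(\by)=\int|\bu^{\top}\by|\,{\rm d}\mu(\bu)\]
for a finite measure $\mu$ on the unit sphere. After averaging over $\Gamma$ and rescaling $\cZ$, we may assume that $\mu$ is a $\Gamma$-invariant probability measure. For every $\Gamma$-invariant measurable subset $O$ of the sphere, we then have
\begin{equation}
\int_{O}\bu\bu^{\top}{\rm d}\mu=\frac{\mu(O)}{d}\bm{I}.
\label{iso}
\end{equation}
In particular, $|\by|/d\leq h(\by)\leq|\by|/\sqrt{d}$, and $\cZ\subseteq\cE_{0}:=\cB^{d}/\sqrt{d}$.

Put $\delta:=d^{-1/3}$. Let $\mathcal{H}$ be the set of boundary points of $\cZ$ that lie in $\delta\cE_{0}$. We claim that every $\bx\in\mathcal{H}$ satisfies
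\begin{equation}
\mu\big\{\bu:|\bu^{\top}\bx|\geq\delta h(\bu)/8\big\}\geq\frac{1}{16d^{2}}.
\label{detect}
\end{equation}
Choose $\by$ with $h(\by)=\bx^{\top}\by=1$. As $|\bx|\leq d^{-5/6}$, we have $d^{5/6}\leq|\by|\leq d$. Let $\by'$ be the image of $\by$ under a Haar random element of $\Gamma$, and put $\psi(\bu):=\mathbb{E}|\bu^{\top}\by'|$. The function $\psi$ is $\Gamma$-invariant, and $\int\psi\,{\rm d}\mu=1$. The matrix $\mathbb{E}\,\by'\by'^{\top}$ is scalar, so
\[\mathbb{E}\big[(\bu^{\top}\by')\,\by'\big]=\frac{|\by|^{2}}{d}\,\bu.\]
Applying the norm $h$ to both sides, and using $h(\by')=1$, gives
\begin{equation}
h(\bu)\leq d\,\psi(\bu)/|\by|^{2}\leq d^{-2/3}\psi(\bu).
\label{thin}
\end{equation}

The set $O:=\{\psi\leq2\}$ is invariant, and $\mu(O)\geq1/2$. By (\ref{iso}),
\[\int_{O}(\bu^{\top}\bx)(\bu^{\top}\by)\,{\rm d}\mu\geq\frac{1}{2d}.\]
Let $O'$ be the part of $O$ where $|\bu^{\top}\bx|\geq1/(4d)$. The rest of $O$ contributes at most $h(\by)/(4d)$ to this integral. Hence, by the Cauchy--Schwarz inequality,
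\[\frac{1}{4d}\leq|\bx|\int_{O'}|\bu^{\top}\by|\,{\rm d}\mu\leq\frac{|\bx||\by|}{\sqrt{d}}\sqrt{\mu(O')}\leq\sqrt{\mu(O')}.\]
On $O'$, (\ref{thin}) gives $\delta h(\bu)/8\leq1/(4d)\leq|\bu^{\top}\bx|$. This proves (\ref{detect}).

By volume comparison, $\mathcal{H}$ contains a $(\delta/16)$-net for the norm $\|\cdot\|_{\cZ}$ with at most $(1+32/\delta)^{d}\leq(33d)^{d}$ points. Draw $T-1>16d^{3}\ln(33d)$ independent vectors $\bu_{j}$ from $\mu$. By (\ref{detect}) and the union bound, with positive probability every net point $\bx$ has $|\bu_{j}^{\top}\bx|\geq\delta h(\bu_{j})/8$ for some $j$. In that case, every $\bx\in\mathcal{H}$ has $|\bu_{j}^{\top}\bx|\geq\delta h(\bu_{j})/16$ for some $j$. The gauge of $\cI:=\cE_{0}\cap\bigcap_{j}\mathcal{S}(\bu_{j})$ is then at least $\delta/16$ on the entire boundary of $\cZ$. Thus $\cI\subseteq(16/\delta)\cZ$.
\end{proof}

By Theorem \ref{ThmCubeRoot} and Remark \ref{RemIrred}, no polynomial $T$ can lower the exponent $1/3$ in this statement.

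\subsubsection{The Axes-Aligned Case}
The next result applies whenever the $\bQ_{k}$ are diagonal in a common coordinate system. Its second part uses a decomposition into sorted blocks, familiar from compressed sensing \cite{CRT}.

\begin{theorem}\label{ThmAligned}
Suppose that all $\bQ_{k}$ are diagonal. Then
\[\cE_{*}\cap\bigcap_{i=1}^{d}\mathcal{S}(\bm{e}_{i})\subseteq d^{1/4}\cZ.\]
Moreover, $\lambda_{T}(\cZ)\leq4(d/m)^{1/4}$ for every integer $1\leq m\leq d$ and every $T\geq(6d)^{m}$.
\end{theorem}
\begin{proof}
After a diagonal scaling, $\cE_{*}=\cB^{d}$. The norm $h$ is unchanged by sign changes of the coordinates. For every partition of the coordinates into sets $J_{1},J_{2},\hdots$, the Euclidean triangle inequality gives
\begin{equation}
\Big(\sum_{j}h(\by_{J_{j}})^{2}\Big)^{\frac{1}{2}}\leq\sum_{k}\Big(\sum_{j}\by_{J_{j}}^{\top}\bQ_{k}\by_{J_{j}}\Big)^{\frac{1}{2}}=h(\by).
\label{concave}
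\end{equation}

Let $\cI$ be the intersection of $\cE_{*}$ with the slabs specified below. Suppose that $\|\bx\|_{\cZ}=1$ and $\bx\in\delta\cI$; we need a lower bound on $\delta$. Choose $\by$ with $h(\by)=\bx^{\top}\by=1$, and put $p_{i}:=|x_{i}y_{i}|$, so that $\sum_{i}p_{i}\geq1$. We have $|\bx|\leq\delta$, and Lemma \ref{LemMVOE} gives $\sum_{i}|y_{i}|\leq\sqrt{d}$. By H\"{o}lder's inequality, $\sum_{i}p_{i}^{2/3}\leq(\delta^{2}d)^{1/3}$. A second application gives, for any index set $J$,
\begin{equation}
\sum_{i\in J}p_{i}\leq\Big(\sum_{i}p_{i}^{\frac{2}{3}}\Big)^{\frac{3}{4}}\Big(\sum_{i\in J}p_{i}^{2}\Big)^{\frac{1}{4}}\leq\Big(\delta^{2}d\sum_{i\in J}p_{i}^{2}\Big)^{\frac{1}{4}}.
\label{holder}
\end{equation}

For the first claim, use the slabs $\mathcal{S}(\bm{e}_{i})$. Then $p_{i}\leq\delta h(y_{i}\bm{e}_{i})$, so $\sum_{i}p_{i}^{2}\leq\delta^{2}$ by (\ref{concave}). Now (\ref{holder}) gives $1\leq\delta d^{1/4}$.

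For the second claim, take in each $m$-dimensional coordinate subspace a $\frac{1}{2}$-net of the unit sphere of $h$, with at most $5^{m}$ points. Use the slabs $\mathcal{S}(\bu)$ for all these points $\bu$. Together with $\cE_{*}$, there are at most $(6d)^{m}$ sets. The net property gives $|\bx^{\top}\bm{z}|\leq2\delta h(\bm{z})$ for all $\bm{z}$ with at most $m$ nonzero entries.

Sort the $p_{i}$ in decreasing order, and cut the indices into consecutive blocks $J_{1},J_{2},\hdots$ of size $m$, the last possibly smaller. Adjusting signs, we obtain $\sigma_{j}:=\sum_{i\in J_{j}}p_{i}\leq2\delta h(\by_{J_{j}})$. Hence $\sum_{j}\sigma_{j}^{2}\leq4\delta^{2}$ by (\ref{concave}). Since $p_{i}\leq\sigma_{j}/m$ for $i\in J_{j+1}$, it follows that $\sum_{i\notin J_{1}}p_{i}^{2}\leq4\delta^{2}/m$. Applying (\ref{holder}) to the complement of $J_{1}$ yields
\[1\leq2\delta+\delta(4d/m)^{1/4}\leq4\delta(d/m)^{1/4},\]
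as required.
\end{proof}

For $6d\leq T\leq2^{d}$, Theorems \ref{ThmFourthRoot} and \ref{ThmAligned} determine the axes-aligned worst case as $(d/\log T)^{1/4}$, up to a factor $O(\log^{1/4}d)$.

\subsection{Grouping the Summands}
The last construction needs no assumption on the summands. It merges them into about $\log T$ groups, and then places a grid on the parameters.

\begin{theorem}\label{ThmKupper}
For every sum of $K$ ellipsoids and every integer $1\leq n\leq K$, at most $4^{n-1}$ ellipsoids achieve the factor $\sqrt{2\lceil K/n\rceil}$. In particular,
\[\lambda_{T}(\cZ)\leq3\sqrt{K/\log_{2}T}\qquad\text{for }2\leq T\leq2^{K}.\]
\end{theorem}
\begin{proof}
Split the summands into $n$ groups of size at most $g:=\lceil K/n\rceil$. Let $\bm{R}_{j}$ be the sum of the shape matrices in group $j$. For $\by\neq\bm{0}$, put $p_{j}:=\sqrt{\by^{\top}\bm{R}_{j}\by}$ and $p:=\sum_{j}p_{j}$. Then $p\leq h(\by)\leq\sqrt{g}\,p$.

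For each tuple $\bm{\nu}$ of $n$ positive integers with sum $2n$, define
\[\bQ_{\bm{\nu}}:=g\sum_{j=1}^{n}\frac{2n}{\nu_{j}}\bm{R}_{j}.\]
There are $\binom{2n-1}{n-1}\leq4^{n-1}$ such tuples. By the Cauchy--Schwarz inequality, $\by^{\top}\bQ_{\bm{\nu}}\by\geq gp^{2}$, so each $\cE(\bQ_{\bm{\nu}})$ contains $\cZ$.

Given $\by$, the integers $\lfloor np_{j}/p\rfloor+1$ sum to at most $2n$. Hence some tuple has $\nu_{j}\geq np_{j}/p$ for all $j$, and for this tuple $\by^{\top}\bQ_{\bm{\nu}}\by\leq2gp^{2}\leq2g\,h(\by)^{2}$. The support function of the intersection is therefore at most $\sqrt{2g}\,h$. For the last claim, take $n=\lfloor\log_{4}T\rfloor+1\leq K$, and use $g\leq2K/n$.
\end{proof}

\begin{corollary}\label{CorExp}
Fix $\lambda\geq2$. The least $T$ such that $\lambda_{T}(\cZ)\leq\lambda$ for all sums of at most $K$ ellipsoids in $\mathbb{R}^{d}$ is $2^{\Theta(\min(K,d))}$ as $\min(K,d)\rightarrow\infty$. The implied constants depend only on $\lambda$.
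\end{corollary}
\begin{proof}
By Theorem \ref{ThmKupper} with $n=K$, at most $4^{K-1}$ ellipsoids achieve the factor $\sqrt{2}$. A $\frac{1}{2}$-net of the unit sphere of $h$ gives at most $5^{d}$ slabs that achieve the factor $2$. Conversely, apply Theorem \ref{ThmFourthRoot} in dimension $d':=\min(K-2,d)$, and take the product with a ball if $d'<d$. This shows that $\tau\geq d'/(15\lambda)^{4}$.
\end{proof}

\section{Reach Set Examples}
The hard instances of Section III arise from (\ref{sys}) with $\bm{F}$ a permutation matrix, and $\mathcal{U}$ a Euclidean unit ball.

\subsection{One Input}
Let $\bm{F}$ be the cyclic shift of the coordinates, $\bm{G}=\bm{e}_{1}$, and $\mathcal{X}_{0}=\rho\cB^{d}$. Then $\mathcal{R}(d)=[-1,1]^{d}\:\dot{+}\:\rho\cB^{d}$. So the lower bounds in Theorems \ref{ThmFourthRoot} and \ref{ThmVolume} hold for a circular delay line with a scalar input.

\subsection{Two Inputs}
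In the setting of (\ref{twocubes}), identify $\mathbb{F}_{2}^{3m}$ with the field of $d$ elements. Let $L$ be the matrix over $\mathbb{F}_{2}$ of multiplication by a primitive element. It permutes the $d-1$ nonzero vectors in a single cycle. So does $L^{-\top}$, because $L^{\top}$ is similar to $L$. Define $\bm{F}\bm{e}_{i}:=\bm{e}_{Li}$, which gives $\bm{F}\bm{\chi}_{\xi}=\bm{\chi}_{L^{-\top}\xi}$. For any nonzero $a\in\mathbb{F}_{2}^{3m}$, set
\[\bm{G}=\begin{bmatrix}\bm{e}_{a}&\frac{s}{d}\bm{\chi}_{a}\end{bmatrix},\qquad\mathcal{X}_{0}=\begin{bmatrix}\bm{e}_{0}&\frac{s}{d}\bm{\chi}_{0}\end{bmatrix}\cB^{2}.\]
Each generator of $\cZ_{\rm H}$ then occurs exactly once in (\ref{reach}) at time $d-1$. Comparing a disk with its inscribed and circumscribed squares gives
\[\cZ_{\rm H}/\sqrt{2}\subseteq\mathcal{R}(d-1)\subseteq\cZ_{\rm H}.\]
Hence Theorem \ref{ThmCubeRoot} holds for this reach set, with its constant divided by $\sqrt{2}$.

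\subsection{Many Inputs}
In the proof of Theorem \ref{ThmKlower}, let $\bm{F}$ be the permutation of the $r$-element subsets induced by the cyclic shift of $\{1,\hdots,K\}$. Take $\bm{G}=\bQ_{1}$ and $\mathcal{X}_{0}=\{\bm{0}\}$. Then $\bm{F}^{k-1}\bm{G}\mathcal{U}=\cE(\bQ_{k})$, so $\mathcal{R}(K)$ is the sum constructed there.

\section{Conclusions}
The parameterized outer ellipsoids of a Minkowski sum recover it exactly in the limit, but in the worst case a constant factor already takes exponentially many of them. Allowing arbitrary ellipsoids does not change this. We determined the worst-case dilation factor up to absolute constants in terms of the number of summands, and the limiting volume ratio per dimension for subexponentially many ellipsoids. For polynomially many ellipsoids, we found the exact exponents $1/4$ for axes-aligned sums and $1/3$ for sums with an irreducible symmetry group.

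We have not shown that polynomially many ellipsoids achieve $d^{1/3+o(1)}$ without a symmetry assumption. Irreducibility enters Theorem \ref{ThmIrred} by making two covariance matrices exactly scalar, and we know no substitute for this in general.

\end{document}
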